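# Two-Sided Error Certificates in a Single Norm: The Price of Joint Lower and Upper Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sided a posteriori bounds for physics-informed neural networks (PINNs) use a lower and an upper one-sided Lipschitz constant, measured in the same norm. Either constant alone can be brought arbitrarily close to its optimal value by changing the norm. We ask whether one norm can do this for both, and show that it cannot. In dimension $n$, the distance between the constants must in the worst case be multiplied by a factor between $n$ and $1/(2^{1/n}-1)<1.443\,n$. The upper bound holds for every bounded set of Jacobians and does not involve the Lipschitz constant. The lower bound already holds for a rotation plus one tanh neuron. If the upper constant must stay nearly optimal, the loss becomes exponential in $n$. A loss of order $n$ persists when fixed multiplicative constants are allowed in the certificates, and an inner-product norm then attains it. In discrete time, we obtain a two-sided Rota–Strang theorem.

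## 1. Introduction

Huseynov, Ahmadova and Bashirov [1] enclose the error of a PINN for an ordinary differential equation between two radii. The inner radius is propagated by a lower one-sided Lipschitz constant $\ell$, and the outer radius by an upper constant $\mu$. Even for zero residual, the ratio of the radii is $e^{(\mu-\ell)t}$. The width $\mu-\ell$ therefore limits the sharpness of the enclosure, however well the network is trained.

Their constants refer to the Euclidean norm, and each can be improved by choosing another norm. An annular enclosure, however, needs both constants in the same norm. This paper determines what that requirement costs.

**Literature review.** Residual-based upper bounds for PINNs were developed in [2], and recent verification methods include [3,4]. In a general norm, one-sided constants are the logarithmic norms of Dahlquist and Lozinskii; see [5].

For a family of matrices, optimizing the upper constant over all norms recovers the worst-case growth rate. This goes back to Rota and Strang [6]; see [7,8] for extremal norms in discrete and continuous time. In discrete time, restricting to inner products costs at most a factor $\sqrt n$ in the growth factor [9,10]. These results concern one end of the growth spectrum.

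Both ends can be treated together for a single matrix, by rescaling its Jordan form. They can also be treated together for a cocycle if the norm may depend on the base point; see Bousch [11] for the scalar case and Bochi [12] for matrices. Here one fixed norm must serve the whole family.

The closest result we know for a fixed norm is due to Breuillard and Fujiwara [13, Proposition 1.8]. If a finite set of isometries of a symmetric space of noncompact type has joint minimal displacement $d$, its asymptotic displacement is at least $c\min\{d,d^2\}$. Because of the square, this gives no bound for logarithmic norms as the time step tends to zero. We know of no earlier proof that the loss studied here is finite.

**Organization and contributions.** Suppose that $\ell<\mu$ are valid in two unrelated norms on $\mathbb R^n$, and put $w=\mu-\ell$. We prove the following.

- One norm always achieves width $w/(2^{1/n}-1)$, and no factor smaller than $n$ is possible (Theorems 2 and 4).
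- If $n\ge2$ and the upper constant may increase by only $aw$, where $0<a\le n$, the optimal factor lies between $\frac a{2e}(1+1/a)^{(n+3)/4}$ and $a(1+1/a)^n$ (Theorems 1 and 5).
- With multiplicative constant $4$ in the certificates, an inner product achieves width $enw$. With constant $C$, every norm may need width of order $nw/\ln(2C)$ (Theorems 3 and 6).

Section 2 states the problem, and Section 3 constructs the norms. Section 4 gives the resulting PINN certificates. Section 5 contains the examples that prove the lower bounds, and Section 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for its operator norm, and $\|\cdot\|_N$ for the operator norm induced by a norm $N$. Also, $\operatorname{sym}A=(A+A^\top)/2$ and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. A *body* is a compact, convex, origin-symmetric set with nonempty interior.

## 2. Problem Description

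Consider $\dot x=f(t,x)$ on $[0,T]\times D$, where $D\subset\mathbb R^n$ is convex and $f$ and its Jacobian $\partial_xf$ are continuous. The constants of [1] are computed from the values of this Jacobian. We therefore fix a bounded set $\mathcal A\subset\mathbb R^{n\times n}$ containing these values.

For a norm $N$, define
$$
\mu_N(A)=\lim_{h\downarrow0}\frac{\|I+hA\|_N-1}{h},\qquad \ell_N(A)=-\mu_N(-A).
$$
In the Euclidean norm, these are the extreme eigenvalues of $\operatorname{sym}A$. We use three standard facts [5].

- **(P1)** The function $\mu_N$ is subadditive and positively homogeneous.
- **(P2)** One has $\mu_N(A)\le\mu$ if and only if $N(e^{tA}x)\le e^{\mu t}N(x)$ for all $x$ and $t\ge0$. Likewise, $\ell_N(A)\ge\ell$ if and only if $N(e^{tA}x)\ge e^{\ell t}N(x)$ for all such $x,t$.
- **(P3)** The real parts of the eigenvalues of $A$ lie in $[\ell_N(A),\mu_N(A)]$.

A pair $(\ell,\mu)$ is *separately admissible* for $\mathcal A$ if there are norms $N_-,N_+$ such that
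$$
\ell_{N_-}(A)\ge\ell,\qquad \mu_{N_+}(A)\le\mu\qquad(A\in\mathcal A).
$$
It is *jointly admissible* if one can take $N_-=N_+$. Its *width* is $w=\mu-\ell$. By (P3), separate admissibility implies
$$
n\ell\le\operatorname{tr}A\le n\mu\qquad(A\in\mathcal A).\tag{1}
$$

**Remark 1 (Meaning of separate admissibility).** By the Rota–Strang construction, the infimum of the possible $\mu$ is the fastest exponential rate of $\dot x=A(t)x$ with $A(t)\in\mathcal A$. Reversing time identifies the supremum of the possible $\ell$ with the slowest rate. No certificate that uses only $\mathcal A$ can have better exponents.

**Main Problem.** Let $c_n$ be the infimum of the numbers $c$ with the following property. For every bounded $\mathcal A\subset\mathbb R^{n\times n}$ and every separately admissible pair $(\ell,\mu)$ of width $w>0$, there is a jointly admissible pair $(\ell',\mu')$ of width at most $cw$. For $a>0$, define $G_n(a)$ in the same way, with the additional requirement $\mu'\le\mu+aw$. Are $c_n$ and $G_n(a)$ finite, and how large are they?

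Clearly $G_n(a)\ge c_n$.

## 3. Joint Lower and Upper Constants

The upper constant says that $e^{t(A-\mu I)}$ maps the unit ball of $N_+$ into itself. By (1), it removes little volume when $t$ is small. The boundary of the ball may nevertheless move inward very fast in a few places. We therefore replace the support function of the ball by a quantile, which is insensitive to small changes of volume.

### 3.1. Quantiles of nested bodies

Fix $a>0$ and put
$$
s=\frac a{1+a},\qquad b=a\Bigl[\Bigl(1+\frac1a\Bigr)^n-1\Bigr].
$$
For a body $K$ and $\theta\ne0$, let $h=\max_{x\in K}\theta\cdot x$ and
$$
F(r)=\frac{\operatorname{vol}\{x\in K:|\theta\cdot x|\ge r\}}{\operatorname{vol}K}.
$$
This function decreases continuously and strictly from $1$ to $0$ on $[0,h]$. Define $q_K(\theta)$ by $F(q_K(\theta))=s^n$. Then $q_K$ is positively homogeneous, and $q_{MK}(\theta)=q_K(M^\top\theta)$ for invertible $M$.

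**Lemma 1 (Two-sided stability of quantiles).** *One has $(1-s)h\le q_K(\theta)\le h$. If $K'\subset K$ are bodies and $\operatorname{vol}K'=\beta^n\operatorname{vol}K$, then*
$$
\beta^{\,b}\le\frac{q_{K'}(\theta)}{q_K(\theta)}\le\beta^{-a}.
$$

*Proof.* The caps $K_r=K\cap\{\theta\cdot x\ge r\}$ satisfy
$$
(1-u)K_r+uK_{r'}\subset K_{(1-u)r+ur'}\qquad(0\le u\le1).
$$
Since $F(r)=2\operatorname{vol}K_r/\operatorname{vol}K$, the Brunn–Minkowski inequality shows that $F^{1/n}$ is concave on $[0,h]$. Its inverse $\psi:[0,1]\to[0,h]$ is concave and decreasing, with $\psi(1)=0$. Hence
$$
u\mapsto\frac{\psi(u)}{1-u}\quad\text{is nondecreasing on }[0,1).\tag{2}
$$
As $\psi(0)=h$ and $\psi(s)=q_K(\theta)$, the first assertion follows.

Let $r=q_{K'}(\theta)$. Comparing $K'$ with $K$ outside and inside the slab $\{|\theta\cdot x|<r\}$ gives
$$
F(r)\ge\beta^ns^n,\qquad 1-F(r)\ge\beta^n(1-s^n).
$$
Thus $\psi(\sigma)\le r\le\psi(\beta s)$, where $\sigma=(1-\beta^n(1-s^n))^{1/n}\in[s,1)$. By (2),
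$$
\frac{1-\sigma}{1-s}\le\frac{r}{q_K(\theta)}\le\frac{1-\beta s}{1-s}.
$$
The right side equals $1+a(1-\beta)$, which is at most $\beta^{-a}$ by convexity.

For the left side, put $\phi(y)=1-(1-y)^{1/n}$ and $y_0=1-s^n$. The left side is then $\phi(\beta^ny_0)/\phi(y_0)$. The power series of $\phi$ has nonnegative coefficients, so $u\mapsto\ln\phi(e^u)$ is convex for $u<0$. Its tangent at $\ln y_0$ gives
$$
\frac{\phi(\beta^ny_0)}{\phi(y_0)}\ge\beta^{\,ny_0\phi'(y_0)/\phi(y_0)}.
$$
The exponent equals $(1-s^n)s^{1-n}/(1-s)=b$. ∎

Let $K$ be the unit ball of $N_+$, and suppose that $\|M\|_{N_+}\le e^\mu$ and $|\det M|=e^{n\tau}$. Lemma 1 applies to $K'=e^{-\mu}MK$ with $\beta=e^{-(\mu-\tau)}$. It yields
$$
\mu-b(\mu-\tau)\le\ln\frac{q_K(M^\top\theta)}{q_K(\theta)}\le\mu+a(\mu-\tau).\tag{3}
$$

The next lemma turns such inequalities into norm estimates. It requires no convexity.

**Lemma 2 (Dualization).** *Let $p:\mathbb R^n\setminus\{0\}\to(0,\infty)$ be such that $p(\theta)/|\theta|$ is bounded above and away from zero. Then*
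$$
N_p(x)=\sup_{\theta\ne0}\frac{|\theta\cdot x|}{p(\theta)}
$$
*is a norm. If $M$ is invertible and $C_1\le p(M^\top\theta)/p(\theta)\le C_2$ for all $\theta\neq 0$, then $C_1N_p(x)\le N_p(Mx)\le C_2N_p(x)$ for all $x$.*

*Proof.* The function $N_p$ is a supremum of seminorms and is comparable to $|\cdot|$. Moreover,
$$
N_p(Mx)=\sup_{\theta\ne0}\frac{|M^\top\theta\cdot x|}{p(M^\top\theta)}\cdot\frac{p(M^\top\theta)}{p(\theta)},
$$
and $M^\top\theta$ ranges over all nonzero vectors. ∎

For $p=q_K$, the unit ball of $N_p$ is a convex floating body of $K$, in the sense of Bárány and Larman [14] and Schütt and Werner [15].

### 3.2. General norms

**Theorem 1 (A lower constant from an upper constant and the trace).** *Let $K$ be the unit ball of $N_+$, let $a>0$, and put $N=N_{q_K}$. If $\mu_{N_+}(A)\le\mu$ and $\operatorname{tr}A\ge n\ell$, then, with $w=\mu-\ell$,*
$$
\mu-bw\le\ell_N(A)\le\mu_N(A)\le\mu+aw.
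$$
*In particular, $G_n(a)\le a(1+1/a)^n$.*

*Proof.* Apply (3) to $M=e^{tA}$, with $t\mu$ in place of $\mu$ and $\tau=t\operatorname{tr}A/n$. Since $0\le t\mu-\tau\le tw$, Lemma 2 gives
$$
e^{(\mu-bw)t}N(x)\le N(e^{tA}x)\le e^{(\mu+aw)t}N(x).
$$
Now use (P2). The bound on $G_n(a)$ follows from (1) and $a+b=a(1+1/a)^n$. ∎

Taking $a=n$ already gives $c_n<en$. Using both unit balls improves the constant, because the determinant then cancels.

**Theorem 2 (One norm for both constants).** *Put $a_n=1/(2^{1/n}-1)$. For any two norms $N_-,N_+$ on $\mathbb R^n$, there is a norm $N$, depending only on them, with the following property. If $M$ is invertible, $\|M\|_{N_+}\le e^\mu$ and $\|M^{-1}\|_{N_-}\le e^{-\ell}$, then*
$$
e^{\ell'}N(x)\le N(Mx)\le e^{\mu'}N(x)\qquad(x\in\mathbb R^n),
$$
*where*
$$
\ell'=\frac{\ell+\mu}2-\frac{a_n}2(\mu-\ell),\qquad
\mu'=\frac{\ell+\mu}2+\frac{a_n}2(\mu-\ell).\tag{4}
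$$
*Consequently, if $(\ell,\mu)$ is separately admissible for $\mathcal A$, then $(\ell',\mu')$ is jointly admissible, and*
$$
c_n\le\frac1{2^{1/n}-1}<\frac n{\ln2}.
$$

*Proof.* Take $a=a_n$. Then $s^n=1/2$, so the quantiles are medians, and $b=a$. Let $q_\pm$ be the medians associated with the unit balls of $N_\pm$, and write $|\det M|=e^{n\tau}$. By (3),
$$
\Bigl|\ln\frac{q_+(M^\top\theta)}{q_+(\theta)}-\mu\Bigr|\le a_n(\mu-\tau).
$$
Apply (3) also to $N_-$ and $M^{-1}$, with $(-\ell,-\tau)$ in place of $(\mu,\tau)$, at the vector $M^\top\theta$. This gives
$$
\Bigl|\ln\frac{q_-(M^\top\theta)}{q_-(\theta)}-\ell\Bigr|\le a_n(\tau-\ell).
$$
For $p=\sqrt{q_+q_-}$, averaging the two inequalities yields
$$
\Bigl|\ln\frac{p(M^\top\theta)}{p(\theta)}-\frac{\ell+\mu}2\Bigr|\le\frac{a_n}2(\mu-\ell).
$$
Lemma 2 proves the first assertion with $N=N_p$. For the second, apply it to $M=e^{tA}$ with the pair $(t\ell,t\mu)$, and use (P2). ∎

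For a compact set $\mathcal S$ of matrices, let $\rho(\mathcal S)$ be its joint spectral radius. The theorem of Rota and Strang [6] states that $\rho(\mathcal S)=\inf_N\max_{M\in\mathcal S}\|M\|_N$.

**Corollary 1 (Two-sided Rota–Strang theorem).** *For every nonempty compact $\mathcal S\subset GL_n(\mathbb R)$,*
$$
\inf_N\Bigl(\max_{M\in\mathcal S}\|M\|_N\cdot\max_{M\in\mathcal S}\|M^{-1}\|_N\Bigr)\le\bigl(\rho(\mathcal S)\rho(\mathcal S^{-1})\bigr)^{a_n}.
$$
*The exponent cannot be replaced by a number smaller than $n$.*

*Proof.* Apply Theorem 2 to nearly optimal norms for $\mathcal S$ and $\mathcal S^{-1}$.

For the last assertion, let $Z$ be the cyclic shift, $E=\operatorname{diag}(2,1,\dots,1)$ and $\mathcal S=\{Z,ZE\}$. Every product of $n$ factors is diagonal with entries in $\{1,2\}$, and $(ZE)^n=2I$. Hence $\rho(\mathcal S)=2^{1/n}$ and $\rho(\mathcal S^{-1})=1$. In every norm, $\|Z^{-1}\|_N\|ZE\|_N\ge\|E\|_N\ge2$. ∎

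### 3.3. Inner-product norms

Let $X$ be uniformly distributed in the unit ball $K$ of $N_+$. Put $\Sigma=\mathbb E\,XX^\top$ and $|x|_\Sigma=|\Sigma^{-1/2}x|$. This is the norm of the classical inertia ellipsoid of $K$ [16]. Using it amounts to applying the formulas of [1] after a linear change of variables.

**Theorem 3 (Inner-product version).** *Suppose that $\mu_{N_+}(A)\le\mu$, $\operatorname{tr}A\ge n\ell$ and $\|A\|_2\le L$ for all $A\in\mathcal A$, where $w=\mu-\ell>0$.*

1. *For $a=n$, the norm of Theorem 1 satisfies $e^{-1/2}|x|_\Sigma\le N(x)\le\sqrt5\,|x|_\Sigma$.*
2. *In the norm $|\cdot|_\Sigma$ itself, there is a jointly admissible pair of width at most*
$$
nw\,\min\Bigl\{\frac{n+2}2,\ 13\log_2^2\Bigl(6n+\frac{2L}w\Bigr)\Bigr\}.
$$

*Proof.* Change coordinates so that $\Sigma=I$. The eigenvalues of each $A\in\mathcal A$ still have modulus at most $L$. Fix a unit vector $\theta$, and put $Y=|\theta\cdot X|$ and $q=q_K(\theta)$, with $a=n$. Then $\mathbb EY^2=1$ and $1/e<s^n\le1/2$.

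Markov's inequality gives $q\le\sqrt e$. For $y\ge1$, concavity of $F^{1/n}$ and Bernoulli's inequality give
$$
\mathbb P(Y\ge yq)\le(1-y(1-s))_+^n\le s^{ny}\le2^{-y}.\tag{5}
$$
Therefore $1\le q^2\bigl(1+\int_1^\infty2y\,2^{-y}dy\bigr)<5q^2$. This proves the first assertion.

Put $B=A-\mu I$, $S=\operatorname{sym}B$ and $\Delta=-\operatorname{tr}B\in[0,nw]$. Since $e^{tB}K\subset K$, a change of variables gives
$$
e^{-t\Delta}|e^{tB^\top}\theta|^2=\mathbb E\bigl[Y^2\mathbf 1_{\{X\in e^{tB}K\}}\bigr]\le1.\tag{6}
$$
Differentiation at $t=0$ yields $\lambda_{\max}(S)\le\Delta/2$. As $\operatorname{tr}S=-\Delta$, we also have $\lambda_{\min}(S)\ge-(n+1)\Delta/2$. This proves the width bound $n(n+2)w/2$.

For the other bound, note that the absolute values of the eigenvalues of $S$ sum to at most $(n+1)\Delta$. In the Frobenius norm,
$$
\|B\|_F^2=2\|S\|_F^2-\operatorname{tr}B^2\le2(n+1)^2\Delta^2+nL^2.
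$$
Hence $\|B\|_2\le\Lambda:=3n^2w+nL$. Choose
$$
t=\frac{nw}{4\Lambda^2},\qquad \delta=tnw=\Bigl(6n+\frac{2L}w\Bigr)^{-2},\qquad y_0=\log_2\frac1\delta>4.
$$
The event $\mathcal E=\{X\notin e^{tB}K\}$ has probability $1-e^{-t\Delta}\le\delta$. A standard truncation, using (5) and $q\le\sqrt e$, gives
$$
\mathbb E[Y^2\mathbf 1_{\mathcal E}]\le e\,y_0^2\delta+e\int_{y_0}^\infty2y\,2^{-y}dy\le6\delta y_0^2.
$$
Since $2t\Lambda\le1$, equation (6) and the exponential series give
$$
1-6\delta y_0^2\le|e^{tB^\top}\theta|^2\le1+2t\,\theta^\top S\theta+4t^2\Lambda^2.
$$
Thus $\lambda_{\min}(S)\ge-nw(3y_0^2+1/2)$. The width is at most $nw(3y_0^2+1)\le\frac{13}4nw\,y_0^2$, as claimed. ∎

## 4. Application to Physics-Informed Neural Networks

Let $x$ be the exact solution and $\hat x$ a continuously differentiable approximation, both remaining in $D$. Write $\eta=x-\hat x$ for the error and $\mathcal R=\dot{\hat x}-f(t,\hat x)$ for the residual. The following is the usual logarithmic-norm form of the estimates in [1].

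**Corollary 2 (Certificates in one norm).** *If $(\ell',\mu')$ is jointly admissible in $N$, then*
$$
\begin{aligned}
N(\eta(t))&\ge e^{\ell't}N(\eta(0))-\int_0^te^{\ell'(t-u)}N(\mathcal R(u))\,du,\\
N(\eta(t))&\le e^{\mu't}N(\eta(0))+\int_0^te^{\mu'(t-u)}N(\mathcal R(u))\,du.
\end{aligned}\tag{7}
$$
*In particular, every separately admissible pair gives (7) with the constants (4).*

*Proof.* We have $\dot\eta=\bar A\eta-\mathcal R$, where $\bar A=\int_0^1\partial_xf(t,\hat x+u\eta)\,du$. By (P1), $\ell_N(\bar A)\ge\ell'$ and $\mu_N(\bar A)\le\mu'$. The function $N(\eta(t))$ is Lipschitz. Wherever it is differentiable, backward and forward difference quotients give, respectively,
$$
\ell'N(\eta)-N(\mathcal R)\le\frac d{dt}N(\eta)\le\mu'N(\eta)+N(\mathcal R).
$$
Integration proves (7). ∎

**Remark 2 (A divergence bound suffices).** Suppose that an upper constant $\mu$ is known in some norm and that $\operatorname{div}f\ge n\ell$. Theorem 1 with $a=n$ gives (7) with $\ell'=\mu-(e-1)nw$ and $\mu'=\mu+nw$. Since $\sqrt{5e}<4$, Theorem 3 allows $N$ to be replaced by $|\cdot|_\Sigma$. One then multiplies the upper bound by $4$ and the initial term of the lower bound by $1/4$.

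**Remark 3 (Joint admissibility is necessary).** Let $f$ be autonomous and $D$ open. Suppose that (7) holds whenever $x$ and $\hat x$ are both exact solutions. Differentiating in the initial value, and then at $t=0$, shows that $(\ell',\mu')$ is jointly admissible for the Jacobians of $f$. Thus Theorem 4 below restricts all certificates of the form (7), however they are derived.

## 5. Extremal Examples

The first two examples use the same obstruction. If $(\ell',\mu')$ is jointly admissible for $\{A_0,A_1\}$ and $\kappa>0$, then (P1) and (P3) show that
$$
\text{every real eigenvalue of }A_1-A_0/\kappa\text{ is at most }\mu'-\ell'/\kappa.\tag{8}
$$
A fast rotation can cancel in this difference while averaging out the growth of actual solutions. We use the classical perturbed Lyapunov function of averaging theory [17].

**Lemma 3 (Averaging).** *Let $\Omega$ be skew-symmetric, $S_0,S_1$ symmetric, $\kappa_0,\kappa_1\ge1$ and $\lambda\in\mathbb R$. For $|z|=1$, put*
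$$
g(z)=\max_{i=0,1}\frac{z^\top S_iz-\lambda}{\kappa_i}.
$$
*Suppose that, for some $\Theta>0$, one has $\int_0^\Theta g(e^{u\Omega}z)\,du<0$ for every unit vector $z$. Then, for all sufficiently large $\omega$, there is a norm $N_+$ in which both matrices $A_i=\omega\kappa_i\Omega+S_i$ satisfy $\mu_{N_+}(A_i)\le\lambda$.*

*Proof.* By compactness, there are $\epsilon>0$ and a smooth function $\tilde g\ge g$ on the sphere whose corresponding averages are all at most $-\epsilon$. Define
$$
H(z)=\int_0^\Theta(1-u/\Theta)\,\tilde g(e^{u\Omega}z)\,du,
$$
and extend $H$ homogeneously of degree zero. Integration by parts gives $\nabla H(z)\cdot\Omega z\le-g(z)-\epsilon$.

Let $V(x)=\ln|x|+H(x)/\omega$. Along $\dot x=A_ix$, with $z=x/|x|$,
$$
\dot V\le z^\top S_iz-\kappa_ig(z)-\kappa_i\epsilon+\omega^{-1}\nabla H(z)\cdot S_iz.
$$
This is at most $\lambda$ for large $\omega$. Since $H$ is bounded, the supremum
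$$
N_+(x)=\sup e^{-\lambda(t_1+\dots+t_j)}\bigl|e^{t_jA_{i_j}}\cdots e^{t_1A_{i_1}}x\bigr|
$$
over all finite products with nonnegative times is finite. It is a norm, and $N_+(e^{tA_i}x)\le e^{\lambda t}N_+(x)$. ∎

### 5.1. Rotation plus one neuron

Let $k=\lfloor n/2\rfloor$ and $\Omega=\operatorname{diag}(J,2J,\dots,kJ)$, with an extra zero block if $n$ is odd. Let $v$ have a component of length $\sqrt{2/n}$ in each rotation plane. If $n$ is odd, let its last coordinate be $1/\sqrt n$. Then $|v|=1$. Consider
$$
f(x)=\omega\Omega x+v\tanh(v\cdot x),\qquad x\in\mathbb R^n.
$$

**Theorem 4 (A factor $n$ is necessary).** *For every $\lambda>1/n$ and all sufficiently large $\omega$, the pair $(0,\lambda)$ is separately admissible for the Jacobians of $f$. Every jointly admissible pair has width at least $1$. Hence $c_n\ge n$.*

*Proof.* The closure of the set of Jacobians is the segment between $A_0=\omega\Omega$ and $A_1=\omega\Omega+vv^\top$. By (P1), it suffices to consider these two matrices. The Euclidean norm gives the lower constant $0$.

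The rotation frequencies are distinct, so for every unit vector $z$,
$$
\frac1{2\pi}\int_0^{2\pi}(v\cdot e^{u\Omega}z)^2du=\frac1n.
$$
Lemma 3 applies with $\kappa_0=\kappa_1=1$ and $g(z)=(v\cdot z)^2-\lambda$. It gives the upper constant $\lambda$. Finally, $A_1-A_0=vv^\top$ has eigenvalue $1$, so (8) gives $\mu'-\ell'\ge1$. ∎

**Remark 4 (The factor can exceed $n$).** In the plane, take $A_0=\omega J+\frac14I$ and $A_1=\omega J+vv^\top$, with $|v|=1$. Apply Lemma 3 to these matrices and to their negatives. It gives separately admissible widths arbitrarily close to
$$
\frac1{2\pi}\int_0^{2\pi}\Bigl|\cos^2u-\frac14\Bigr|\,du=\frac1{12}+\frac{\sqrt3}{2\pi}<0.36.
$$
By (8), jointly admissible widths are at least $3/4$. Hence $2.08<c_2\le1+\sqrt2$.

### 5.2. Rotation at two speeds

We next show that the exponential dependence in Theorem 1 is unavoidable.

**Lemma 4 (A tail bound on tori).** *Let $\varphi_1,\dots,\varphi_k$ be independent uniform angles, and let $\sum_jr_j^2\le1$. Then $\xi=k^{-1/2}\sum_jr_j\cos\varphi_j$ satisfies $|\xi|\le1$ and*
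$$
\mathbb P(\xi^2\ge y)\le2(1-y)^{k/2}\qquad(0\le y<1).
$$

*Proof.* The first claim is Cauchy–Schwarz. The Bessel function $I_0(z)=\mathbb Ee^{z\cos\varphi_1}$ has the product expansion $\prod_i(1+z^2/j_i^2)$, where the $j_i$ are the positive zeros of the Bessel function $J_0$. Thus $u\mapsto\ln I_0(\sqrt u)$ is increasing and concave. By Jensen's inequality,
$$
\mathbb Ee^{kz\xi}=\prod_jI_0(z\sqrt k\,r_j)\le I_0(z)^k.
$$
Put $\gamma=\sqrt y$ and $z=\gamma/(1-\gamma^2)$. Using $e^u\le1/(1-u)$ for $u=z(\cos\varphi_1-\gamma)<1$, we obtain
$$
e^{-z\gamma}I_0(z)\le\mathbb E\frac{1-\gamma^2}{1-\gamma\cos\varphi_1}=\sqrt{1-\gamma^2}.
$$
Markov's inequality and the symmetry of $\xi$ finish the proof. ∎

**Theorem 5 (The cost of a nearly optimal upper constant).** *For $n\ge2$ and $0<a\le n$,*
$$
G_n(a)\ge\frac a{2e}\Bigl(1+\frac1a\Bigr)^{1+\lfloor n/2\rfloor/2}.
$$

*Proof.* Put $k=\lfloor n/2\rfloor$ and $m=k/2$. If $a>m$, the right side is at most $(1+a)/2\le n$, and Theorem 4 suffices. Assume therefore that $a\le m$.

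Let $\Omega=\operatorname{diag}(\nu_1J,\dots,\nu_kJ)$ with rationally independent frequencies. Let $v$ have a component of length $k^{-1/2}$ in each plane. If $n$ is odd, extend both by zero. Choose $y\in[0,1)$ and $\delta$ such that
$$
1-y=\frac{(m+1)a}{m(1+a)},\qquad \delta>\delta_0:=\frac{2(1-y)^{m+1}}{m+1}.
$$
Set $\lambda=y+\delta$, $\kappa=\lambda/\delta\ge1$, and
$$
A_0=\kappa\omega\Omega,\qquad A_1=\omega\Omega+vv^\top.
$$

The function in Lemma 3 is
$$
g(z)=\max\{-\delta,(v\cdot z)^2-\lambda\}=\bigl((v\cdot z)^2-y\bigr)_+-\delta.
$$
By the Kronecker–Weyl theorem, its averages along $e^{u\Omega}z$ converge to $\mathbb E(\xi^2-y)_+-\delta$. Here $\xi$ is as in Lemma 4, and $r_j$ is the length of the $j$th planar component of $z$. The averages are equi-Lipschitz in $z$, so the convergence is uniform.

Integrating the tail bound gives $\mathbb E(\xi^2-y)_+\le\delta_0<\delta$. Lemma 3 therefore gives the upper constant $\lambda$ for large $\omega$. The Euclidean norm gives the lower constant $0$. Thus $(0,\lambda)$ is separately admissible.

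Now let $(\ell',\mu')$ be jointly admissible, with $\mu'\le(1+a)\lambda$. Since $A_1-A_0/\kappa=vv^\top$, (8) gives $-\ell'\ge\kappa(1-\mu')$. Hence
$$
\frac{\mu'-\ell'}\lambda\ge\frac{\kappa-(\kappa-1)(1+a)\lambda}\lambda=\frac{1-(1+a)y}\delta=\frac a{m\delta}.
$$
Letting $\delta\downarrow\delta_0$ yields
$$
G_n(a)\ge\frac a2\Bigl(1+\frac1m\Bigr)^{-m}\Bigl(1+\frac1a\Bigr)^{m+1}.
$$
Finally, $(1+1/m)^m\le e$. ∎

### 5.3. A transport loop

In the preceding examples, the norm $N_+$ approaches the Euclidean norm as $\omega\to\infty$. One might therefore hope to remove the loss by allowing a constant in front of the exponentials. The next example shows that a fixed constant does not help in general.

**Theorem 6 (The linear loss survives prefactors).** *For every $n$ and $C\ge1$, there are matrices $A_0,A_1\in\mathbb R^{n\times n}$ with a separately admissible pair of width $w>0$ and the following property. If a norm $N$ satisfies*
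$$
C^{-1}e^{\ell't}N(x)\le N(e^{tA_i}x)\le Ce^{\mu't}N(x)\qquad(x\in\mathbb R^n,\ t\ge0,\ i=0,1),\tag{9}
$$
*then*
$$
\mu'-\ell'\ge\frac{nw}{5120\ln(2C)}.
$$

*Proof.* Put $r=\lceil4\ln(2C^2)\rceil\le8\ln(2C)$. If $n<480r$, the claimed factor is less than $1$, and $A_0=0$, $A_1=I$ suffice. Assume that $n\ge480r$. Put $t=80r/n\le1/6$ and $k=\lfloor(n-1)/2\rfloor$.

*The matrices.* Work in the space of real trigonometric polynomials of period $1$ and degree at most $k$, with the $L^2(0,1)$ inner product. If $n$ is even, append a zero block to both matrices at the end. Let $A_0=d/dy$, which is skew-symmetric. Define a symmetric operator $0<P\le I$ by
$$
\langle Pz,z\rangle=\int_0^1e^{-2ry}z(y)^2dy.
$$
Put $Q=P^{1/2}$ and $A_1=Q^{-1}A_0Q$. Integration by parts gives
$$
2\langle PA_0z,z\rangle=(e^{-2r}-1)z(0)^2+2r\langle Pz,z\rangle.
$$
Thus $\operatorname{sym}(QA_0Q^{-1})\le rI$. In the norm $|Qz|$, the upper constants of $A_0$ and $A_1$ are therefore at most $r$ and $0$. Since $A_1^\top=-QA_0Q^{-1}$, their lower constants in the norm $|z|$ are at least $0$ and $-r$. Hence $(-r,r)$ is separately admissible, and $w=2r$.

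*A concentrated polynomial.* Put $d=\lfloor k/r\rfloor$ and $\nu=2d+1\ge n/(2r)$, so that $\nu t\ge40$. The Jackson-type kernel
$$
z_0(y)=\Bigl(\frac1\nu\sum_{j=-d}^d\cos2\pi jy\Bigr)^r
$$
has degree at most $k$. It is at least $(1-\pi\nu|y|)^r$ for $|y|\le1/(\pi\nu)$. Its modulus is at most $(2\nu|y|)^{-r}$ for $0<|y|\le1/2$. Consequently,
$$
\frac{\int_{t/2\le|y|\le1/2}z_0^2}{\int_{|y|\le1/2}z_0^2}
\le\frac{\pi(2r+1)}{2(2r-1)}(\nu t)^{1-2r}
\le5\cdot40^{-r}\le e^{-2r}.
$$
Translating and normalizing gives a unit vector $z$ with $\int_0^tz^2\ge1-e^{-2r}$.

*The obstruction.* Let $U=e^{tA_0}$, so that $Uz(y)=z(y+t)$. Then $\int_{1-t}^1(Uz)^2\ge1-e^{-2r}$. Using $Q\ge P$ and Cauchy–Schwarz, we obtain
$$
\langle Qz,z\rangle\ge(1-e^{-2r})e^{-2rt},\qquad
\langle QUz,Uz\rangle\le\langle PUz,Uz\rangle^{1/2}\le\sqrt2\,e^{-r(1-t)}.
$$
The largest eigenvalue of $e^{-tA_0}e^{tA_1}=(U^\top QU)^{-1}Q$ is the maximum of the generalized Rayleigh quotient. It is therefore at least
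$$
\frac{\langle Qz,z\rangle}{\langle QUz,Uz\rangle}\ge\frac12e^{r(1-3t)}\ge\frac12e^{r/2}.
$$
By (9), this eigenvalue is at most $C^2e^{(\mu'-\ell')t}$. Since $2C^2\le e^{r/4}$, we conclude that $\mu'-\ell'\ge r/(4t)=n/320$. The claim follows from $w\le16\ln(2C)$. ∎

## 6. Discussion and Conclusion

Lower and upper one-sided constants obtained in different norms can always be merged, at a cost depending only on the dimension:
$$
n\le c_n\le\frac1{2^{1/n}-1}<1.443\,n.
$$
This linear cost requires both constants to give way. For $n\ge2$ and $0<a\le n$,
$$
\frac a{2e}\Bigl(1+\frac1a\Bigr)^{(n+3)/4}\le G_n(a)\le a\Bigl(1+\frac1a\Bigr)^n.
$$
Keeping the upper constant within one original width of its value thus costs a factor $2^{\Theta(n)}$ in the worst case. Keeping it unchanged allows no bound in terms of $n$ and $w$, even in the plane. A norm optimized only for the upper certificate can therefore be arbitrarily poor for the lower one.

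### Limitations and open questions

We have not determined the exact value of $c_n$ for $n\ge2$, or the exact exponent in $G_n(a)$. For inner products without any prefactor, our bounds independent of $L$ leave the loss between $n$ and $n(n+2)/2$. Theorem 3 gives $O(n\log^2n)$ when $L/w$ is polynomial in $n$.

The constructions are explicit in terms of the given unit balls, but we make no claim about the cost of computing them. The lower bounds are worst-case statements, and particular systems may lose much less. As in [1], the lower estimate in (7) is informative only when the initial mismatch is nonzero.
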